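# Aperiodic update orders and approximation of solutions for critically coupled systems of generalized mixed variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The parallel resolvent algorithm for a system of generalized mixed variational inequalities converges when its matrix of Lipschitz constants has spectral radius below one. We ask whether convergence can be recovered at spectral radius one without averaging, only by choosing which processor works at each step. For blocks coupled through a positive stochastic matrix, and update orders with bounded gaps, we prove that the residuals vanish for all problems on bounded metric spaces if and only if the order is not eventually periodic. Under a mean-square form of the coupling, the same condition characterizes weak convergence for all solvable systems of variational inequalities in Hilbert spaces. We identify the worst-case residual exactly and bound it by means of an edit distance between the order and a shift of itself. For the linear form of the coupling on bounded metric spaces, the best rate over all orders is $n^{-1/2}$. It is attained by a parallel algorithm in which one processor occasionally skips a turn.

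**MSC:** 47H09; 47J20; 47J25; 65Y05; 68R15

**Keywords:** system of generalized mixed variational inequalities; parallel iterative algorithm; chaotic relaxation; asymptotic regularity; aperiodic word; coalescing walks

## 1 Introduction and preliminaries

Systems of variational inequalities in which each unknown is obtained from the other by a projection step were studied by Verma [2] and Chang *et al.* [3]. Thakur, Khan and Kang [1] considered the following general form. Let $H$ be a real Hilbert space and $\varphi:H\to\mathbb R\cup\{+\infty\}$ a proper, convex, lower semicontinuous function. Given $T_i:H\times H\to H$, $g_i:H\to H$ and $\rho_i>0$, find $x^*,y^*\in H$ such that, for all $x\in H$,

$$
\begin{cases}
\langle \rho_1T_1(y^*,x^*)+g_1(x^*)-g_1(y^*),\,x-g_1(x^*)\rangle+\varphi(x)-\varphi(g_1(x^*))\ge0,\\
\langle \rho_2T_2(x^*,y^*)+g_2(y^*)-g_2(x^*),\,x-g_2(y^*)\rangle+\varphi(x)-\varphi(g_2(y^*))\ge0.
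\end{cases}\tag{1.1}
$$

Put $J_\varphi=(I+\partial\varphi)^{-1}$. By [1, Lemma 1.4], the solutions are the fixed points of $F=(F_1,F_2)$, where

$$
\begin{cases}
F_1(x,y)=x-g_1(x)+J_\varphi\big(g_1(y)-\rho_1T_1(y,x)\big),\\
F_2(x,y)=y-g_2(y)+J_\varphi\big(g_2(x)-\rho_2T_2(x,y)\big).
\end{cases}\tag{1.2}
$$

The hypotheses of [1] provide Lipschitz constants $\psi_i$ for $I-g_i$, $\theta_i$ for $I-\rho_iT_i(\cdot,v)$ and $\gamma_i$ for $T_i(u,\cdot)$. Since $J_\varphi$ is nonexpansive, they give

$$
\|F_i(x,y)-F_i(x',y')\|\le\Lambda_{i1}\|x-x'\|+\Lambda_{i2}\|y-y'\|,\qquad
\Lambda=\begin{pmatrix}\psi_1+\rho_1\gamma_1&\psi_1+\theta_1\\ \psi_2+\theta_2&\psi_2+\rho_2\gamma_2\end{pmatrix}.\tag{1.3}
$$

The parallel algorithm of [1] updates $x$ and $y$ simultaneously, and its convergence proof needs both column sums of $\Lambda$ to be less than one.

When $\Lambda$ has spectral radius below one, the order of the updates does not affect convergence, provided that every block is updated infinitely often. This is the classical theory of chaotic relaxation [4–6].

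At spectral radius one, both the parallel and the sequential algorithm can fail, and the usual remedy is averaging. For a single nonexpansive mapping see Reich [7], and Cominetti, Soto and Vaisman [8] for the rate. Tseng, Bertsekas and Tsitsiklis [10] treat maximum-norm nonexpansive mappings by means of a relaxation parameter or an additional structural assumption. Chow, Wu and Yin [11] use cyclic updates with small steps, and Combettes and Pesquet [12] use random updates with relaxation. For linear problems there are results on nonnegative matrices [13] and on particular Gauss–Seidel sweeps [14].

The estimate (1.3) is purely metric, and so is the choice between parallel and sequential updates discussed in [1, Remark 4.3]. This suggests the following question.

*At spectral radius one, can the timetable of the processors alone restore convergence? If so, which timetables work, and how fast?*

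For positive coupling matrices and timetables with bounded gaps, we show that periodicity is the only obstruction. Every eventually periodic timetable fails on some finite-dimensional problem. Every other timetable makes the residuals vanish on all bounded metric spaces, with no convexity assumption (Theorem 3.1). Theorems 2.2 and 2.4 give the worst-case residual, Theorem 3.3 applies the results to (1.1), and Section 4 gives timetables with the optimal rate. We have not found this role of aperiodicity in the literature.

Three ideas come from elsewhere. Bounding distances between iterates by two walkers that try to meet is the method of [8]. Building an example by first prescribing its distances and then extending the mapping follows Bravo and Cominetti [9]. Self-matchings of words were used in coding theory by Haeupler and Shahrasbi [15].

Throughout, $m\ge2$, $[m]=\{1,\dots,m\}$, $1\le p<\infty$, and $L=(L_{ij})$ is an $m\times m$ stochastic matrix with $\lambda:=\min_{i,j}L_{ij}>0$.

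**Definition 1.1** An *$(L,p)$-system* consists of nonempty metric spaces $(X_i,d_i)$, $i\in[m]$, and a mapping $F=(F_1,\dots,F_m)$ of $X=\prod_iX_i$ into itself such that

$$
d_i(F_iz,F_iw)^p\le\sum_jL_{ij}\,d_j(z^j,w^j)^p\qquad(z,w\in X,\ i\in[m]).\tag{1.4}
$$

We write $d_\infty(z,w)=\max_id_i(z^i,w^i)$ and call $r(z)=d_\infty(z,Fz)$ the *residual*. Problem (1.1) is *of type $(L,p)$* if (1.2) is an $(L,p)$-system when $d_1,d_2$ are suitable positive multiples of the distance of $H$.

Suppose that $\Lambda$ in (1.3) is positive, with spectral radius $\varrho\le1$ and Perron vector $v$. Then (1.1) is of type $(L,1)$ with $d_i=\|\cdot\|/v_i$ and $L_{ij}=\Lambda_{ij}v_j/(\varrho v_i)$. By Jensen's inequality it is also of the weaker, *mean-square*, type $(L,2)$.

**Definition 1.2** An *order* is a sequence $(A_n)_{n\ge0}$ of nonempty subsets of $[m]$.

(1) It has *gaps bounded by $B$* if any $B$ consecutive sets cover $[m]$.

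(2) It is *eventually periodic* if, for some $q\ge1$, $A_{n+q}=A_n$ for all large $n$.

We put $K_n=\#\{t<n:A_t\ne[m]\}$, the number of steps before $n$ that are not fully parallel.

**Definition 1.3** A *self-matching* of a word $A_0\cdots A_{n-1}$ is a list of pairs $(s_1,t_1),\dots,(s_k,t_k)$ such that

$$
0\le s_1<\dots<s_k,\qquad t_1<\dots<t_k<n,\qquad s_l<t_l,\qquad A_{s_l}=A_{t_l}.
$$

Its *size* is $k$, and the index $t_l$ is *matched with lag* $t_l-s_l$. Let $e_n(D)$ be $n$ minus the largest size of a self-matching with all lags at most $D$, and put $e_n=e_n(\infty)$.

Thus $e_n$ is the least number of letters that must be deleted from each of two copies of the word to make them agree, when no letter may be aligned with its own copy.

**Lemma 1.4** *Consider a self-matching of $A_0\cdots A_{n-1}$ of size $n-e$. Its lags are at most $e$, and exactly $e$ indices $t<n$ are unmatched. At most $e$ pairs of indices $t,t+1$ are matched with different lags.*

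*Moreover, if an order is not eventually periodic, then $e_n\to\infty$.*

*Proof* We have $s_l\ge l-1$ and $t_l\le l-1+e$, so the lags are at most $e$. If $t$ and $t+1$ are matched with different lags, then one of the $e$ indices not of the form $s_l$ lies between their partners. Different pairs give different such indices.

Let the order not be eventually periodic, and fix $E$. Choose $2E+1$ disjoint finite intervals, each of which contains, for every $1\le d\le E$, an index $t\ge d$ with $A_t\ne A_{t-d}$. Suppose that $n$ lies beyond these intervals and $e_n\le E$. By the first part, one of the intervals is matched throughout with a single lag $d\le E$, a contradiction. □

The next two lemmas are standard.

**Lemma 1.5** ([17]) *Let $F$ be a nonexpansive self-mapping of a Hilbert space with a fixed point. If $z_n-Fz_n\to0$ and $\lim_n\|z_n-z^*\|$ exists for every fixed point $z^*$, then $(z_n)$ converges weakly to a fixed point.*

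**Lemma 1.6** ([18]) *A nonexpansive mapping from a subset of a metric space into $(\mathbb R^k,\|\cdot\|_\infty)$ has a nonexpansive extension to the whole space. So does a nonexpansive mapping from a subset of a Hilbert space into a Hilbert space.*

## 2 Algorithm and residual estimates

In this section we describe the algorithm, compute its worst-case residual, and estimate that residual from both sides.

**Algorithm 2.1** Given an $(L,p)$-system, an order and $z_0\in X$, set

$$
z^i_{n+1}=\begin{cases}F_i(z_n),&i\in A_n,\\ z^i_n,&i\notin A_n.\end{cases}
$$

Every step is nonexpansive for $d_\infty$ and fixes the fixed points of $F$. Hence $d_\infty(z_n,z^*)$ is nonincreasing for each fixed point $z^*$.

Let $\chi_i(t)$ be the largest $u<t$ with $i\in A_u$, and let $\chi_i(t)=-1$ if there is none. Then $z^i_t=F_i(z_{\chi_i(t)})$ in the first case, and $z_t^i=z_0^i$ in the second.

Let $\mathbf P_i$ be the law of the Markov chain $\omega=(i_0,i_1,\dots)$ with transition matrix $L$ and $i_0=i$. Write $\omega'=(i_1,i_2,\dots)$. A *walker* starting at $t$ applies $\chi_{i_0},\chi_{i_1},\dots$ in turn for as long as it can. The number of its moves is

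$$
\kappa_t(\omega)=\begin{cases}0,&\chi_{i_0}(t)=-1,\\ 1+\kappa_{\chi_{i_0}(t)}(\omega'),&\text{otherwise.}\end{cases}\tag{2.1}
$$

When studying step $n$, we replace $A_n$ by $[m]$. This leaves $z_0,\dots,z_n$, $K_n$, $e_n(D)$ and any gap bound intact, and it makes $z_{n+1}=Fz_n$. With this convention, define

$$
\delta_n=\max_i\mathbf P_i(\kappa_n\ne\kappa_{n+1}).
$$

This number depends only on $L$ and $A_0,\dots,A_{n-1}$.

**Theorem 2.2** *Let $(A_n)$ be any order.*

(a) *If all $X_i$ have diameter at most $\Delta$, then $r(z_n)\le\Delta\,\delta_n^{1/p}$. If $F$ has a fixed point $z^*$, the same bound holds with $\Delta=2d_\infty(z_0,z^*)$, whatever the diameters.*

(b) *There are a linear $(L,p)$-system on Banach spaces and a starting point with $\|z_0^i\|=2^{-1/p}$ such that $r(z_n)=\delta_n^{1/p}$ for every $n$. The system restricts to subsets of diameter at most $1$ containing the starting point. For $p=2$, the spaces are separable Hilbert spaces.*

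*Proof* (a) We show by induction on $s$ that, for all $i$ and $t\ge s$,

$$
d_i(z^i_s,z^i_t)^p\le\Delta^p\,\mathbf P_i(\kappa_s\ne\kappa_t).
$$

If $\chi_i(t)=-1$, both points equal $z_0^i$. If $\chi_i(s)=-1<\chi_i(t)$, the probability is $1$. In the remaining case, (1.4), the induction hypothesis and (2.1) give

$$
d_i(z^i_s,z^i_t)^p\le\Delta^p\sum_jL_{ij}\mathbf P_j\big(\kappa_{\chi_i(s)}\ne\kappa_{\chi_i(t)}\big)=\Delta^p\,\mathbf P_i(\kappa_s\ne\kappa_t).
$$

Now take $(s,t)=(n,n+1)$. For the second assertion, restrict $F$ to the closed $d_\infty$-ball with centre $z^*$ and radius $d_\infty(z_0,z^*)$.

(b) Let $S$ be the right shift of $\ell^p$, and let $\mathbf u_0,\mathbf u_1,\dots$ be the unit vectors multiplied by $2^{-1/p}$. On the spaces $X_i=L^p(\mathbf P_i;\ell^p)$ define

$$
(F_iz)(\omega)=S\,z^{i_1}(\omega').
$$

Then $F$ is linear and $\|F_iz\|^p=\sum_jL_{ij}\|z^j\|^p$.

Start from $z_0^i\equiv\mathbf u_0$. By (2.1), $z^i_t(\omega)=\mathbf u_{\kappa_t(\omega)}$, so $\|z_s^i-z_t^i\|^p=\mathbf P_i(\kappa_s\ne\kappa_t)$. The functions with values in $\{\mathbf u_0,\mathbf u_1,\dots\}$ form the required invariant subsets. □

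To estimate $\delta_n$, put

$$
h^i_t=\mathbf E_i\kappa_t,\qquad \mu^i_t=1+(Lh_t)^i-h^i_t,\qquad o_t=\max_ih^i_t-\min_ih^i_t.
$$

By (2.1), $h_0=0$ and

$$
h^i_{t+1}=h^i_t+\mathbf 1_{\{i\in A_t\}}\mu^i_t,\qquad
\mu^i_{t+1}=\mathbf 1_{\{i\notin A_t\}}\mu^i_t+\sum_{j\in A_t}L_{ij}\mu^j_t.\tag{2.2}
$$

**Lemma 2.3** *For every order,*

$$
0\le\mu_t^i\le\frac2\lambda,\qquad\max_i\mu^i_t\ge1,\qquad o_t\le\frac1\lambda,\qquad\sum_{t\le n}o_t^2\le\lambda^{-3}K_n.
$$

*If the gaps are bounded by $B$, then also $\mu^i_t\ge\lambda^B$ for all $i$ and $t$.*

*Proof* Since $\mu_0^i=1$, (2.2) gives $\mu_t^i\ge0$. Thus $h_t^i$ is nondecreasing in $t$. An index $i$ that minimizes $h^i_t$ has $\mu^i_t\ge1$.

We have $\min h_t\le(Lh_t)^i\le\max h_t-\lambda o_t$. Therefore

$$
o_{t+1}\le\max\{o_t,\,1+(1-\lambda)o_t\},
$$

which gives $o_t\le1/\lambda$ and $\mu_t^i\le1+o_t\le2/\lambda$. If $A_t=[m]$, the same estimate gives $o_{t+1}\le(1-\lambda)o_t$. So in all cases

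$$
o_{t+1}\le(1-\lambda)o_t+\lambda^{-1}\mathbf 1_{\{A_t\ne[m]\}}.
$$

Summing, $\sum_{t\le n}o_t\le\lambda^{-2}K_n$, and the bound on the squares follows.

Since $A_t\neq\emptyset$, (2.2) gives $\min\mu_{t+1}\ge\lambda\min\mu_t$. This proves the last assertion for $t<B$. For $t\ge B$, choose $j$ with $\mu^j_{t-B}\ge1$, and let $u\in[t-B,t)$ be the first index with $j\in A_u$. Then $\mu_u^j\ge1$, so $\min\mu_{u+1}\ge\lambda$ and $\min\mu_t\ge\lambda^B$. □

We can now prove the main estimate.

**Theorem 2.4** (a) *For every order,*

$$
\delta_n\ge\frac{c}{\sqrt{1+K_n}}\ge\frac c{\sqrt{1+n}},
$$

*where $c>0$ depends only on $\lambda$.*

(b) *If the gaps are bounded by $B$, then for every integer $D\ge1$,*

$$
\delta_n\le C\Big(\frac1D+\frac{D}{1+e_n(D)}\Big),\qquad\text{and in particular}\qquad\delta_n\le\frac{C}{\sqrt{1+e_n}},\tag{2.3}
$$

*where $C$ depends only on $\lambda$ and $B$.*

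*Proof* Fix $n$ and $i_0=i$. Run two walkers along the same sequence $\omega$:

$$
(s_0,t_0)=(n,n+1),\qquad(s_{k+1},t_{k+1})=\big(\chi_{i_k}(s_k),\chi_{i_k}(t_k)\big).
$$

Stop at the first index $\tau$ with $\chi_{i_\tau}(s_\tau)=-1$. Then $\tau\le n$. We have $s_k\le t_k$, both sequences decrease strictly, and $t_k\le n$ for $k\ge1$. For $k\le\tau$ put

$$
M_k=h^{i_k}_{t_k}-h^{i_k}_{s_k}=\sum_{\substack{s_k\le u<t_k\\ i_k\in A_u}}\mu^{i_k}_u\ \ge0,\tag{2.4}
$$

and let $M_k=M_\tau$ for $k>\tau$.

If $\chi_j(t)\ge0$, then $h^j_t=1+(Lh_{\chi_j(t)})^j$. Hence $(M_k)$ is a martingale for the filtration $\mathcal F_k$ generated by $i_0,\dots,i_k$. Its increments $\xi_k=M_k-M_{k-1}$ satisfy

$$
|\xi_k|\le o_{s_k}+o_{t_k}\le2/\lambda\qquad(1\le k\le\tau).\tag{2.5}
$$

Also $M_0=\mu_n^i\le2/\lambda$. Finally, $M_\tau>0$ exactly when the second walker can make another move, that is, when $\kappa_n\ne\kappa_{n+1}$.

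For a level $\Gamma>0$, let $\sigma$ be the first $k$ such that $M_k\ge\Gamma$ or $k=\tau$. By (2.5), $M_\sigma\le\Gamma+2/\lambda$.

(a) Choose $i$ with $M_0\ge1$. Each walker visits each index at most once. So (2.5) and Lemma 2.3 give, on every path,

$$
\sum_k\xi_k^2\le V:=4\lambda^{-3}K_n.
$$

Take $\Gamma=1+2\sqrt V$. Optional stopping gives $\mathbf P_i(M_\sigma>0)\ge(\Gamma+2/\lambda)^{-1}$. On the event $M_\sigma>0$, either $\sigma=\tau$ or $M_\sigma\ge\Gamma$. In the latter case, Chebyshev's inequality gives

$$
\mathbf P_i(M_\tau=0\mid\mathcal F_\sigma)\le V/\Gamma^2\le1/4.
$$

Thus $\delta_n\ge\frac34(\Gamma+2/\lambda)^{-1}$, which proves (a).

(b) Since $\delta_n\le1$, we may assume $D\ge B$. Take $\Gamma=\lambda^B\lfloor D/B\rfloor$. Call an index $k$ *active* if $1\le k\le\tau$, $s_k\ge2B$, and

$$
A_{s_k-l}\ne A_{t_k-l}\quad\text{for some }1\le l\le B.
$$

This event belongs to $\mathcal F_{k-1}$.

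*Step 1. If $k$ is active, then*

$$
\mathbf E_i\Big[\sum_{u=k}^{k+B}\xi_u^2\ \Big|\ \mathcal F_{k-1}\Big]\ge c_0:=\tfrac12\lambda^{3B+1}.\tag{2.6}
$$

Let $l$ be the least integer with $A_{s_k-l}\ne A_{t_k-l}$. Prescribe the letters $i_k,\dots,i_{k+l-2}$ to lie in $A_{s_k-1},\dots,A_{s_k-l+1}$, respectively. Both walkers then move back by one unit $l-1$ times. They reach $(s,t)=(s_k-l+1,\,t_k-l+1)$, where $B<s<t$ and $A_{s-1}\ne A_{t-1}$.

These two sets are nonempty and different. So we can choose $a\in A_{t-1}$ and $b\in A_{s-1}$ with $a\notin A_{s-1}$ or $b\notin A_{t-1}$. Then

$$
[\chi_b(s),\chi_b(t))=[s-1,\chi_b(t))\ \subsetneq\ [\chi_a(s),t-1)=[\chi_a(s),\chi_a(t)),
$$

and all the endpoints are nonnegative because $s>B$. Choose an index $u$ in the difference of these two intervals, and a letter $j\in A_u$.

Consider the continuations $(i_{k+l-1},i_{k+l})=(a,j)$ and $(b,j)$. By (2.4), the two resulting values of $M_{k+l}$ differ by at least $\mu_u^j\ge\lambda^B$. Each of the two letter sequences has conditional probability at least $\lambda^{B+1}$. Therefore

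$$
\mathbf E_i\big[(M_{k+l}-M_{k-1})^2\mid\mathcal F_{k-1}\big]\ge c_0,
$$

and (2.6) follows from the orthogonality of martingale increments.

*Step 2. The number $N$ of active indices $k\le\sigma$ satisfies $\mathbf E_iN\le CD$.*

The event $\{k\le\sigma\}$ belongs to $\mathcal F_{k-1}$. Summing (2.6) over $k$, we get

$$
c_0\,\mathbf E_iN\le(B+1)\,\mathbf E_i\sum_{u\le\sigma+B}\xi_u^2\le(B+1)\,\mathbf E_iM_{\sigma+B}^2.
$$

We have $0\le M_{\sigma+B}\le\Gamma+2(B+1)/\lambda$ and $\mathbf E_iM_{\sigma+B}=M_0\le2/\lambda$. So the right-hand side is at most $CD$.

*Step 3. On the event $G=\{M_\tau>0,\ \max_kM_k<\Gamma\}$, we have $e_n(D)\le B(N+3)$.*

On $G$ we have $\sigma=\tau$. Also $s_k<t_k$ for all $k\le\tau$, because walkers that meet stay together and give $M_\tau=0$. By (2.4) and Lemma 2.3, $M_k\ge\lambda^B\lfloor(t_k-s_k)/B\rfloor$. Hence $t_k-s_k<D$.

Suppose that $1\le k<\tau$, $s_k\ge2B$ and $k$ is not active. Then the two walkers move back by the same distance and pass over identical sets. So the pairs

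$$
(s_k-l,\,t_k-l),\qquad1\le l\le s_k-s_{k+1},
$$

taken over all such $k$, form a self-matching of $A_0\cdots A_{n-1}$ with lags at most $D$.

Since $s_\tau<B$, the intervals $[s_{k+1},s_k)$ with $s_k\ge2B$ cover $[2B,n)$. Each has length at most $B$, and we have omitted only those with $k=0$ or $k$ active. The self-matching therefore has size at least $n-2B-B(N+1)$, as claimed.

*Conclusion.* Doob's inequality and Markov's inequality now give

$$
\mathbf P_i(M_\tau>0)\le\mathbf P_i\big(\max_kM_k\ge\Gamma\big)+\mathbf P_i(G)\le\frac{2}{\lambda\Gamma}+\frac{1+3B+B\,\mathbf E_iN}{1+e_n(D)}.
$$

This is the first bound in (2.3). For the second, use $e_n(D)\ge e_n$ and take $D=\lceil\sqrt{1+e_n}\,\rceil$. □

**Remark 2.5** For the Krasnosel'skiĭ–Mann iteration on a convex set of diameter $\Delta$, the residual is at most $\Delta\big(\pi\sum_{k\le n}\alpha_k(1-\alpha_k)\big)^{-1/2}$ [8]. For $p=1$, the second bound in (2.3) has the same form. The combinatorial quantity $e_n$ replaces the accumulated relaxation, and no convex combinations are taken.

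## 3 Convergence and approximation solvability

We now determine which orders work, first for general systems and then for (1.1).

**Theorem 3.1** *Fix $L$, $p$ and an order with bounded gaps. The following statements are equivalent, where convergence is required from every starting point.*

(i) *The order is not eventually periodic.*

(ii) *For every $(L,p)$-system on bounded metric spaces, $r(z_n)\to0$.*

(iii) *For every $(L,p)$-system on compact metric spaces, $(z_n)$ converges to a fixed point.*

*If $p=2$, they are also equivalent to the following.*

(iv) *For every $(L,2)$-system on Hilbert spaces that has a fixed point, $(z_n)$ converges weakly to a fixed point.*

*When* (i) *fails, there is a counterexample with a fixed point in a finite-dimensional normed space, which can be taken Euclidean if $p=2$.*

*Proof* (i)⇒(ii). Combine Lemma 1.4 with Theorems 2.2(a) and 2.4(b).

(ii)⇒(iii). Any cluster point $z^*$ of $(z_n)$ is a fixed point, and $d_\infty(z_n,z^*)$ is nonincreasing.

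(i)⇒(iv). Again $r(z_n)\to0$, by the second part of Theorem 2.2(a). Let $\nu$ be the stationary distribution of $L$, which is positive. By (1.4), $F$ is nonexpansive for the Hilbert norm $\|z\|_\nu^2=\sum_i\nu_i\|z^i\|^2$.

Let $z^*$ be a fixed point, and put $R=\lim_nd_\infty(z_n,z^*)$. Let $v\in\mathbb R^m$ be any cluster point of the vectors $(\|z_n^i-z^{*i}\|^2)_i$. Then $\max_iv_i=R^2$. Since $r(z_n)\to0$, (1.4) gives $v\le Lv$. At an index where $v_i=R^2$, positivity of $L$ forces $v_j=R^2$ for all $j$. Thus $\|z_n-z^*\|_\nu\to R$, and Lemma 1.5 applies.

It remains to construct the counterexample. Suppose that $A_t=\tilde A_t$ for $t\ge n_0$, where $(\tilde A_t)_{t\in\mathbb Z}$ has period $q$. Every block occurs in each period, because the gaps are bounded.

*The distances.* Define $\chi_i:\mathbb Z\to\mathbb Z$ from $\tilde A$, and put $\Phi_k=\chi_{i_{k-1}}\circ\dots\circ\chi_{i_0}$. These maps are nondecreasing, and $\Phi_k(t+q)=\Phi_k(t)+q$. Take an even integer $N\ge8\pi q(n_0+1)$, let $\zeta=\exp\big(2\pi\sqrt{-1}/(Nq)\big)$, and set

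$$
D_i(s,t)^p=\lim_{K\to\infty}\frac1K\sum_{k=1}^K\mathbf E_i\big|\zeta^{\Phi_k(s)}-\zeta^{\Phi_k(t)}\big|^p.
$$

The limit exists because $(i_k,\Phi_k(s),\Phi_k(t))$, with the last two entries taken modulo $Nq$, is a finite Markov chain. Each $D_i$ is a limit of $L^p$ distances, hence a pseudometric on $\mathbb Z/Nq\mathbb Z$. Conditioning on the first step gives

$$
D_i(s,t)^p=\sum_jL_{ij}D_j(\chi_i(s),\chi_i(t))^p.\tag{3.1}
$$

Since $0\le\Phi_k(t+1)-\Phi_k(t)\le q$ and $\Phi_k(t+Nq/2)=\Phi_k(t)+Nq/2$, we also have

$$
D_i(t,t+1)\le2\pi/N,\qquad D_i(t,t+Nq/2)=2.\tag{3.2}
$$

Choose points $w^i_t\in E=\mathbb R^{Nq}$ with $\|w^i_s-w^i_t\|=D_i(s,t)$. For the maximum norm, take $w_t^i=(D_i(t,u))_u$. For $p=2$ we may use the Euclidean norm instead, since a limit of Hilbertian pseudometrics on a finite set is Hilbertian.

*The mapping.* If $i\notin\tilde A_t$, then $\chi_i(t+1)=\chi_i(t)$, so $w^i_{t+1}=w^i_t$ by (3.1). If $i\in\tilde A_t$, define $F_i(w_t)=w^i_{t+1}$. For $i\in\tilde A_s\cap\tilde A_t$, (3.1) reads

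$$
\|w^i_{s+1}-w^i_{t+1}\|^p=\sum_jL_{ij}\|w_s^j-w_t^j\|^p.
$$

Thus $F_i$ is well defined and nonexpansive for the norm $(\sum_jL_{ij}\|z^j\|^p)^{1/p}$ on $E^m$. Extend it by Lemma 1.6. Then compose it with a nonexpansive retraction onto a closed ball $Y\subset E$ containing all the points $w_t^j$. This gives an $(L,p)$-system on $E^m$ with values in $Y^m$, and it has a fixed point by Brouwer's theorem. The sequence $(w_t)$ is a trajectory for the order $\tilde A$.

*The initial segment.* Given $i$ and $t$, let $u\in[t,t+q)$ be the first index with $i\in\tilde A_u$. Then $w_u^i=w_t^i$, and (3.2) gives

$$
\|F_i(w_t)-w_t^i\|\le d_\infty(w_t,w_u)+\|w^i_{u+1}-w^i_u\|\le2\pi q/N.
$$

Run Algorithm 2.1 with the order $A$ from $z_0=w_0$. Each of the first $n_0$ steps increases $d_\infty(z_t,w_t)$ by at most $4\pi q/N$, and later steps do not increase it. Hence $d_\infty(z_t,w_t)\le1/2$ for all $t$. By (3.2),

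$$
d_\infty(z_t,z_{t+Nq/2})\ge1\qquad\text{for all }t.
$$

So (iii) fails on $Y^m$, and for $p=2$ statement (iv) fails on $E^m$. □

For (1.1), Algorithm 2.1 takes the following form. It is [1, Algorithm 3.1] with both parameters restricted to $\{0,1\}$.

**Algorithm 3.2** Given an order on $\{1,2\}$, put $\alpha_n=\mathbf 1_{\{1\in A_n\}}$ and $\beta_n=\mathbf 1_{\{2\in A_n\}}$. Starting from $x_0,y_0\in H$, with $F_1,F_2$ as in (1.2), set

$$
\begin{cases}
x_{n+1}=(1-\alpha_n)x_n+\alpha_nF_1(x_n,y_n),\\
y_{n+1}=(1-\beta_n)y_n+\beta_nF_2(x_n,y_n).
\end{cases}
$$

**Theorem 3.3** *Let $m=2$, and let the order have gaps bounded by $B$.*

(a) *Suppose that the order is not eventually periodic. If* (1.1) *is of type $(L,p)$ with $p\in\{1,2\}$ and has a solution $z^*$, then $z_n=(x_n,y_n)$ converges weakly to a solution, and*

$$
r(z_n)\le C\,d_\infty(z_0,z^*)\,(1+e_n)^{-1/(2p)},
$$

*where $C$ depends only on $\lambda$ and $B$. This applies with $p=1$ whenever $\Lambda$ is positive and has spectral radius at most one.*

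(b) *Suppose that the order is eventually periodic. Then for every $L$ there is a solvable problem* (1.1) *of type $(L,2)$ in a finite-dimensional space $H$ for which Algorithm* 3.2 *diverges from some starting point. One can take $\varphi=0$, $g_i=I$, $\rho_i=1$, and $T_i$ Lipschitz continuous and strongly monotone in the first argument.*

*Proof* Part (a) follows from Theorems 2.2(a), 2.4(b) and 3.1, since type $(L,1)$ implies type $(L,2)$.

For (b), take the Euclidean counterexample $F$ from Theorem 3.1 and put

$$
T_1(y,x)=y-F_1(x,y),\qquad T_2(x,y)=x-F_2(x,y).\tag{3.3}
$$

Then (1.2) returns $F$. The mapping $F_1(x,\cdot)$ is $\sqrt{L_{12}}$-Lipschitz, so $T_1(\cdot,x)$ is strongly monotone with constant $1-\sqrt{L_{12}}>0$. The argument for $T_2$ is the same. □

**Remark 3.4** (1) Part (b) concerns the mean-square type. We do not claim that aperiodicity is necessary for type $(L,1)$ when only Hilbert spaces are allowed.

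(2) Positivity of $L$ cannot simply be dropped from Theorem 3.1. On $\{-1,1\}^2$, the mapping $F(x,y)=(y,-x)$ satisfies (1.4) with a permutation matrix and has residual $2$ everywhere.

(3) The gap bound cannot be dropped either. For $m=2$, alternate runs of $\{1\}$ and $\{2\}$, the $k$th run having length $k$. This order is not eventually periodic. Let $n$ be the first index of run $l\ge4$, and let $i_0$ be the letter of that run.

Suppose that $i_1\ne i_0$, and that the successive constant stretches of $i_1,i_2,\dots$ have lengths at most $l-3,l-4,\dots,1$. Then the two walkers stay two runs apart, and $\kappa_n\ne\kappa_{n+1}$. Hence

$$
\delta_n\ge\lambda\prod_{k\ge1}\big(1-(1-\lambda)^k\big)>0
$$

for infinitely many $n$. By Theorem 2.2(b), statement (ii) fails.

## 4 Algorithms with optimal rate

By Theorem 2.4(a), no order, with or without bounded gaps, has $\delta_n=o(n^{-1/2})$. We now attain this rate by a small change in the fully parallel algorithm. We write $u_n\asymp v_n$ when $u_n/v_n$ is bounded above and below by positive constants for large $n$.

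**Algorithm 4.1** Choose integers $0\le n_0<n_1<\cdots$ with spacings $a_k=n_{k+1}-n_k\ge2$. Run Algorithm 2.1 with $A_n=[m]\setminus\{1\}$ for $n\in\{n_0,n_1,\dots\}$, and with $A_n=[m]$ otherwise.

Thus the first processor rests at the times $n_k$. The gaps are bounded by $2$, and $K_n$ is the number of rests before time $n$.

**Theorem 4.2** *Suppose that, for some $\varepsilon<1$ and all large $K$, every self-matching of $a_0\cdots a_{K-1}$ has size at most $\varepsilon K$. Then, for every $L$, Algorithm* 4.1 *satisfies*

$$
\delta_n\asymp K_n^{-1/2}.
$$

*Proof* The lower bound is Theorem 2.4(a). For the upper bound, take a self-matching of $A_0\cdots A_{n-1}$ of size $n-e_n$. Call one of the $K_n-1$ intervals $[n_k,n_{k+1}]\subset[0,n)$ *intact* if all its indices are matched with the same lag.

An unmatched index spoils at most two of these intervals, and a change of lag between adjacent indices spoils at most one. By Lemma 1.4, at least $K_n-1-3e_n$ intervals are intact.

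An intact interval is matched to an earlier interval with rests at its endpoints and no rest inside. That interval is $[n_l,n_{l+1}]$ for some $l<k$ with $a_l=a_k$. The pairs $(l,k)$ obtained in this way form a self-matching of $a_0\cdots a_{K_n-2}$. For large $n$ it follows that

$$
3e_n\ge(1-\varepsilon)(K_n-1).
$$

Now apply (2.3). □

**Corollary 4.3** *The following statements hold for Algorithm* 4.1 *and every $L$.*

(a) *If the spacings are distinct, then $\delta_n\asymp K_n^{-1/2}$. In particular, rests at the positive squares give $\delta_n\asymp n^{-1/4}$, and rests at $2,4,8,\dots$ give $\delta_n\asymp(\log n)^{-1/2}$.*

(b) *For almost every sequence of independent spacings, uniform on $\{2,\dots,26\}$, we have $\delta_n\asymp n^{-1/2}$. The exceptional set does not depend on $L$.*

(c) *There is a computable sequence of spacings with $\delta_n\asymp n^{-1/2}$.*

*Proof* In (a), every self-matching of the spacings is empty.

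In (b), there are at most $4^K$ candidate lists of pairs for $a_0\cdots a_{K-1}$. Reveal the spacings in order. Each required equality $a_{s_l}=a_{t_l}$ then has conditional probability $1/25$. So a self-matching of size greater than $K/2$ exists with probability at most $4^K25^{-K/2}=(4/5)^K$. By the Borel–Cantelli lemma, Theorem 4.2 applies almost surely with $\varepsilon=1/2$. Since the spacings are bounded, $K_n\asymp n$.

For (c), we use two results of Haeupler and Shahrasbi. For $0<\varepsilon<1$, there is a computable infinite $\varepsilon$-synchronization string over a finite alphabet [16]. Every self-matching of a factor of length $K$ of such a string has size at most $\varepsilon K$ [15]. Label the alphabet by integers that are at least $2$, and use the string as the sequence of spacings. □

A familiar sequential order also has a polynomial rate.

**Corollary 4.4** *Let $m=2$. Put $A_n=\{1\}$ if the binary digit sum of $n$ is even, and $A_n=\{2\}$ otherwise. For this Thue–Morse order, $\delta_n=O(n^{-1/3})$.*

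*Proof* The Thue–Morse word has no factor of length $2d+1$ with period $d$ [19]. Hence its gaps are bounded by $3$, and at most $d$ consecutive indices can be matched with lag $d$.

By Lemma 1.4, the matched indices of a self-matching of size $n-e$ form at most $2e+1$ intervals of constant lag. If all lags are at most $D$, then $n-e\le(2e+1)D$. Thus $1+e_n(D)\ge n/(3D)$. Take $D=\lceil n^{1/3}\rceil$ in (2.3). □

**Remark 4.5** With the timetables of Corollary 4.3(b) and (c), every solvable problem (1.1) of type $(L,1)$ has residuals $O(n^{-1/2})$. Every solvable problem of type $(L,2)$ has residuals $O(n^{-1/4})$. The second rate cannot be improved by any order, because (3.3) turns the example of Theorem 2.2(b) into a problem (1.1) on a separable Hilbert space. Neither timetable requires knowledge of the operators or their Lipschitz constants. By Theorems 2.2(b) and 2.4(a), a parallel algorithm in which no processor ever rests can keep its residual bounded away from zero.

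## References

1. Thakur, BS, Khan, MS, Kang, SM: Existence and approximation of solutions for system of generalized mixed variational inequalities. Fixed Point Theory Appl. **2013**, 108 (2013)
2. Verma, RU: Projection methods, algorithms, and a new system of nonlinear variational inequalities. Comput. Math. Appl. **41**, 1025–1031 (2001)
3. Chang, SS, Lee, HWJ, Chan, CK: Generalized system for relaxed cocoercive variational inequalities in Hilbert spaces. Appl. Math. Lett. **20**, 329–334 (2007)
4. Chazan, D, Miranker, W: Chaotic relaxation. Linear Algebra Appl. **2**, 199–222 (1969)
5. Robert, F, Charnay, M, Musy, F: Itérations chaotiques série-parallèle pour des équations non-linéaires de point fixe. Apl. Mat. **20**, 1–38 (1975)
6. Baudet, GM: Asynchronous iterative methods for multiprocessors. J. Assoc. Comput. Mach. **25**, 226–244 (1978)
7. Reich, S: Weak convergence theorems for nonexpansive mappings in Banach spaces. J. Math. Anal. Appl. **67**, 274–276 (1979)
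8. Cominetti, R, Soto, JA, Vaisman, J: On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis. Isr. J. Math. **199**, 757–772 (2014)
9. Bravo, M, Cominetti, R: Sharp convergence rates for averaged nonexpansive maps. Isr. J. Math. **227**, 163–188 (2018)
10. Tseng, P, Bertsekas, DP, Tsitsiklis, JN: Partially asynchronous, parallel algorithms for network flow and other problems. SIAM J. Control Optim. **28**, 678–710 (1990)
11. Chow, YT, Wu, T, Yin, W: Cyclic coordinate update algorithms for fixed-point problems: analysis and applications. arXiv:1611.02456
12. Combettes, PL, Pesquet, J-C: Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping. SIAM J. Optim. **25**, 1221–1248 (2015)
13. Lubachevsky, B, Mitra, D: A chaotic asynchronous algorithm for computing the fixed point of a nonnegative matrix of unit spectral radius. J. Assoc. Comput. Mach. **33**, 130–150 (1986)
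14. Zhang, C-Y, Ye, D, Zhong, C-L, Luo, S: Convergence on Gauss–Seidel iterative methods for linear systems with general H-matrices. arXiv:1410.3196
15. Haeupler, B, Shahrasbi, A: Synchronization strings: codes for insertions and deletions approaching the Singleton bound. In: Proc. 49th ACM Symposium on Theory of Computing (2017)
16. Haeupler, B, Shahrasbi, A: Synchronization strings: explicit constructions, local decoding, and applications. In: Proc. 50th ACM Symposium on Theory of Computing (2018)
17. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
18. Benyamini, Y, Lindenstrauss, J: Geometric Nonlinear Functional Analysis, vol. 1. Am. Math. Soc., Providence (2000)
19. Lothaire, M: Combinatorics on Words. Cambridge University Press, Cambridge (1997)
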